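# The Exact Skewed Robbins-Monro-Joseph Procedure: Prior Tails and the Optimal Skewness

Claude

*Autonomous unpublished manuscript*

*Abstract:* The Robbins-Monro-Joseph procedure and its skewed version choose each step to minimize an expected quadratic loss, but both replace the distribution of the error by a normal distribution. We study the procedure that minimizes the true expected loss, for a fixed quantile and a growing number of runs. The response curve is smooth, has a finite mean and is known up to location, and the prior is continuous with finite variance. The error is always asymptotically normal, but the risk has a phase transition. For priors with exponential or lighter tails it is governed by a number $k\ge1$, which compares the hazard rates of the response curve with those of the prior. We find the infimum of the asymptotic mean square error over all recursions with predetermined coefficients, and show that the symmetric loss misses it by the factor $2k-1$. When $k>1$ and one tail dominates, an asymmetric loss lowers the ordinary mean square error. The best skewness coefficient solves an explicit equation and reduces the factor to about $2\log k$ for large $k$. For the median and a symmetric prior with power-law tails, every asymmetric quadratic loss is asymptotically better than the symmetric one.

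*Key words and phrases:* Asymmetric loss function, Bayes risk, Phase transition, Sensitivity testing, Stochastic approximation.

## 1. Introduction

A sensitivity experiment applies a stimulus $x$ to a specimen and records a binary response, which equals 1 with probability $F(x)$. The aim is to locate the level $\zeta_p$ at which $F(\zeta_p)=p$. Joseph (2004) put a prior on $\zeta_p$ and chose the coefficients of the Robbins and Monro (1951) recursion to minimize the mean square error (MSE) of the next level. Wu and Tian (2014) found that this procedure recovers very slowly from a poor start when $p$ is extreme. Wang, Tian and Wu (2015) replaced the squared error by an asymmetric quadratic loss. In their simulations this lowered even the symmetric MSE. They left the choice of the skewness coefficient to the experimenter.

In both procedures the minimization is carried out under a normal approximation. We ask what happens when it is carried out exactly. In particular, can minimizing an asymmetric loss at every step give a smaller MSE than minimizing the MSE itself? We show that it can, in the leading term. For a prior with exponential tails, one of which dominates, this happens exactly when the hazard rate of that tail is below the corresponding hazard rate of $F$ at $\zeta_p$. We then obtain the best skewness coefficient, together with a sharp lower bound for all choices of predetermined coefficients.

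The results of Joseph (2004) and Wang, Tian and Wu (2015) give convergence in probability for the approximate procedures. Chakraborty, Das and Magdon-Ismail (2011) studied a similar normal approximation for the median. Toulis, Horel and Airoldi (2021) quantified the slow return of the classical quantile recursion after an overshoot. Kipnis and Duchi (2017) considered a one-step optimal rule based on the full posterior, whose steps are not predetermined.

The closest work on exact one-step minimization concerns linear regression functions. There the rule of Schaul, Zhang and LeCun (2013) is optimal at every horizon in one dimension (Wu et al., 2018), although it can be poor in ill-conditioned multivariate problems (Wu et al., 2018; Collins-Woodfin et al., 2024). For binary response, optimality fails already in one dimension. The cause is the tail of the prior, and the loss can be computed exactly.

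Section 2 recalls the existing procedures. Section 3 defines the exact procedure and states the main results. Section 4 compares the procedures and determines the best skewness coefficient. Section 5 contains further remarks, and the theorems are proved in the appendix.

## 2. Robbins-Monro-Joseph procedure and its skewed version

Fix $p\in(0,1)$ and let $q=1-p$. Let $\Theta$ denote the quantile $\zeta_p$, drawn from a prior distribution. Consider

$$x_{n+1}=x_n-a_n(y_n-b_n),\tag{2.1}$$

where the real numbers $x_1$, $a_n$ and $b_n$ are fixed before the experiment. Put $z_n=x_n-\Theta$ and $\mathcal F_n=\sigma(\Theta,y_1,\dots,y_{n-1})$. The model is $P(y_n=1\mid\mathcal F_n)=M(z_n)$, where $M(z)=F(\zeta_p+z)$ is known. Write $\beta=M'(0)$ and $g=M-p$. Unconditional expectations are taken over both the prior and the responses.

The classical choice is $b_n=p$ and $a_n=k/(\beta n)$ with $k>1/2$. Then $\sqrt n\,z_n$ is asymptotically normal with variance

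$$\sigma_k^2=\frac{pq}{\beta^2}\,\frac{k^2}{2k-1}\tag{2.2}$$

(Chung, 1954; Sacks, 1958). This variance is smallest at $k=1$.

Wang, Tian and Wu (2015) proposed to minimize $E\{L(z_{n+1})\}$ at each step. Up to a constant factor, their loss is

$$L(z)=w(z)z^2,\qquad w(z)=\lambda\ \text{ for } z\le0,\qquad w(z)=1\ \text{ for } z>0,\tag{2.3}$$

where $\lambda>0$ is the skewness coefficient. Joseph's criterion is the case $\lambda=1$.

To compute the coefficients, they approximated $M$ by a probit curve with slope $\beta$ at 0, and $z_n$ by a normal variable with a nominal variance $\hat\tau_n^2$. They proved that $\hat\tau_n\to0$ and $b_n\to p$. Their formulas (3.4), (3.9) and (3.12) then give $a_n\sim\beta\hat\tau_n^2/(pq)$ and $\hat\tau_n^2-\hat\tau_{n+1}^2\sim pq\,a_n^2$. Hence $\hat\tau_{n+1}^{-2}-\hat\tau_n^{-2}\to\beta^2/(pq)$, and this *approximate procedure* satisfies

$$na_n\to1/\beta,\qquad b_n\to p\tag{2.4}$$

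for every prior and every $\lambda$.

## 3. The exact procedure

The following condition is assumed throughout.

**(A)** $M$ is a distribution function with a finite mean and a bounded continuous density, $M(0)=p$ and $\beta>0$. The prior has no atoms and has a finite variance.

The normal, logistic and extreme value curves are covered. The *exact procedure* chooses $x_1$ to minimize $E\{L(z_1)\}$, and then each pair $(a_n,b_n)$ in turn to minimize $E\{L(z_{n+1})\}$. Let $\psi(z)=w(z)z=L'(z)/2$. Denote the downward and upward steps by $d_n=a_n(1-b_n)$ and $e_n=a_nb_n$, and put $C_n=E\{\psi(z_n)g(z_n)\}$.

**Proposition 3.1.** *The exact procedure exists and is unique. It satisfies $a_n>0$, $0<b_n<1$, $E\{\psi(z_n)\}=0$ and*

$$E[\{\psi(z_n)-\psi(z_n-d_n)\}M(z_n)]=C_n=E[\{\psi(z_n+e_n)-\psi(z_n)\}\{1-M(z_n)\}].\tag{3.1}$$

*Proof.* Since $L$ is strongly convex, $x_1$ exists and is unique, and $E\{\psi(z_1)\}=0$. Suppose that $E\{\psi(z_n)\}=0$. Because $x_n$ takes finitely many values, $z_n$ has no atoms. It therefore takes both signs, which gives $0<E\{M(z_n)\}<1$ and $C_n>0$. Both terms of

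$$E\{L(z_{n+1})\}=E\{L(z_n-d_n)M(z_n)\}+E[L(z_n+e_n)\{1-M(z_n)\}]$$

are then strongly convex in their respective steps. Their first-order conditions are (3.1), and together they imply $E\{\psi(z_{n+1})\}=0$. Since $\psi$ is increasing and $C_n>0$, both steps are positive. Finally, $a_n=d_n+e_n$ and $b_n=e_n/a_n$. ∎

Thus $d_n$ and $-e_n$ are conditional expectiles (Newey and Powell, 1987) of $z_n$ given the response. They can be computed before the experiment by updating the one-dimensional distribution of $z_n$.

The skewness enters the limits through two constants. Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$. Let $u$ be the root of $E\{\psi(Z-u)\}=0$, and put $\omega=E\{w(Z-u)\}$. With $(x)_+=\max(x,0)$,

$$\lambda=\frac{E(Z-u)_+}{E(u-Z)_+}=\frac{\phi(u)-u\Phi(-u)}{\phi(u)+u\Phi(u)},\qquad \omega=\lambda\Phi(u)+\Phi(-u)=\frac{\phi(u)}{\phi(u)+u\Phi(u)}.\tag{3.2}$$

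The map $u\mapsto\lambda$ is a decreasing bijection from $\mathbb R$ onto $(0,\infty)$. The symmetric loss has $u=0$ and $\omega=1$.

The first result shows that the normal shape assumed by the approximate procedure is correct in the limit.

**Theorem 3.1.** *Under (A), the exact procedure satisfies $b_n\to p$ and $E(z_n^2)\to0$. There are constants $s_n$ of the exact order $a_n^{1/2}$ such that $z_n/s_n\to^d N(-u,1)$ and $E(z_n)/s_n\to-u$.*

The risk, however, depends on the tails of the prior. Consider the following condition, with the convention $0/0=0$.

**(T)** There are $\rho_+,\rho_-\in[0,\infty]$ such that $P(\pm z_1>x+y)/P(\pm z_1>x)\to e^{-\rho_\pm y}$ as $x\to\infty$, for every $y>0$.

The rates do not depend on $x_1$. The rate $\rho_+$ describes the chance of starting far above the target. Normal and bounded priors have infinite rates, logistic and Laplace priors have finite positive rates, and Student priors have zero rates. Define

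$$\mu_+=q\rho_+,\qquad \mu_-=p\rho_-,\qquad k=\max\Big(1,\frac{\beta}{\mu_+},\frac{\beta}{\mu_-}\Big).\tag{3.3}$$

Here $\beta/\mu_+$ is the hazard rate $\beta/q$ of $F$ at $\zeta_p$, divided by the tail hazard rate $\rho_+$.

**Theorem 3.2.** *Assume (A), (T) and $k<\infty$. For every $\lambda>0$, the exact procedure satisfies*

$$na_n\to\frac k\beta,\qquad \sqrt n\,z_n\to^d N(-u\sigma_k,\sigma_k^2),\qquad nE\{L(z_n)\}\to\omega k^2\frac{pq}{\beta^2}.\tag{3.4}$$

*If in addition $k=1$ or $\mu_+<\mu_-$, then*

$$n\operatorname{var}(z_n)\to\sigma_k^2\{1+2(k-1)\omega\},\qquad nE(z_n^2)\to\sigma_k^2\{1+u^2+2(k-1)\omega\}.\tag{3.5}$$

The case $\mu_-<\mu_+$ follows by reflection, which changes $(z,y,p,\lambda)$ to $(-z,1-y,q,1/\lambda)$.

The three terms in the MSE have different sources. The first two are the variance and the squared bias of the normal limit. The third is invisible in that limit. It comes from runs that started far above the target and have not yet arrived. Such runs descend by about $qa_n$ per step, so their probability decays roughly like $\exp(-\mu_+\sum_{j<n}a_j)$. When $k>1$ they contribute at order $1/n$, and they determine the gain $a_n$.

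For power-law tails these runs account for the whole leading term.

**Theorem 3.3.** *Assume (A), and suppose that $P(\pm z_1>x)\sim\ell_\pm x^{-\alpha}$ with $\alpha>2$ and $\ell_\pm>0$. Let $B_\lambda=\ell_+q^{2-\alpha}+\lambda\ell_-p^{2-\alpha}$. Then the exact procedure satisfies*

$$E(z_n^2)\sim\frac{2B_1}{(\alpha-1)(\alpha-2)}\left\{\frac{(\alpha-1)pq\,\omega}{2\alpha B_\lambda\,n}\right\}^{1-2/\alpha}.\tag{3.6}$$

The last theorem gives the benchmark against which these risks should be judged. The coefficients need not be positive, monotone or of any particular order. We set $\sigma_\infty^2=\infty$.

**Theorem 3.4.** *Assume (A) and (T). Every procedure (2.1) with $E(z_n)\to0$ satisfies*

$$\limsup_{n\to\infty}\,n\operatorname{var}(z_n)\ge\sigma_k^2 .\tag{3.7}$$

*Moreover, the infimum of $\limsup nE(z_n^2)$ over all procedures (2.1) equals $\sigma_k^2$. For $k<\infty$ it is approached by $b_n=p$ and $a_n=k'/(\beta n)$ as $k'\downarrow k$.*

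## 4. Comparisons and the choice of skewness

We begin with the cost of the normal approximation.

**Proposition 4.1.** *Assume (A), (T) and $1<k<\infty$. For every $\lambda$, the approximate procedure has $E(z_n^2)\ge n^{-1/k+o(1)}$.*

*Proof.* By reflection, assume that $k=\beta/\mu_+$. By (2.4), the total possible descent before step $n$ is $\{q/\beta+o(1)\}\log n$. Condition (T) implies $x^{-1}\log P(z_1>x)\to-\rho_+$. Hence $P(z_n>1)\ge n^{-q\rho_+/\beta+o(1)}$. ∎

So for $k>1$, no fixed skewness gives the approximate procedure an MSE of order $1/n$. The exact procedure has this order for every $\lambda$. With $\lambda=1$, its constant in (3.4) is $(2k-1)\sigma_k^2$, which is $2k-1$ times the benchmark. Skewing reduces this factor. Let $R=\Phi/\phi$.

**Proposition 4.2.** *Under the conditions of (3.5), the limit of $nE(z_n^2)$ has a unique minimizer $\lambda^*$. It is given by (3.2), where $u$ is the unique nonnegative root of*

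$$\frac{u\{1+uR(u)\}^2}{u+(1+u^2)R(u)}=k-1.\tag{4.1}$$

*In particular, $\lambda^*=1$ if $k=1$ and $\lambda^*<1$ if $k>1$. As $k\to\infty$, we have $1/\lambda^*\sim2k\log k$, and the minimum is asymptotic to $2\sigma_k^2\log k$.*

*Proof.* We have $R(u)=\int_0^\infty e^{ux-x^2/2}dx$. All derivatives of $R$ are therefore positive, and $RR''>R'^2$ by the Cauchy-Schwarz inequality. Also

$$R'=1+uR=1/\omega,\qquad R''=R+uR',\qquad R'''=2R'+uR''.$$

We must minimize $u^2+2(k-1)/R'(u)$. This function decreases on $u\le0$ and tends to infinity with $u$. It is strictly convex on $u\ge0$, because

$$R'^3\,(1/R')''=2R''^2-R'R'''=2(RR''-R'^2)+uR'R''>0.$$

Its stationary equation $uR'^2/R''=k-1$ is (4.1).

As $k\to\infty$, we have $u\to\infty$ and $R''\sim uR'$. Hence $k\sim1/\omega\sim u/\phi(u)$ and $u^2\sim2\log k$. Finally, (3.2) gives $\lambda\sim\phi(u)/u^3$. ∎

Table 4.1 evaluates these formulas at $\lambda=1$, at three values used by Wang, Tian and Wu (2015), and at $\lambda^*$. To fix the scale, take a normal response curve with unit variance and a Laplace prior with standard deviation $\tau\ge1$. Then $k\approx1.88\tau$ for $p=0.99$ and $k\approx2.38\tau$ for $p=0.999$.

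Table 4.1: Limit of $nE(z_n^2)/\sigma_k^2$ for the exact procedure, computed from (3.5).

| $k$ | $\lambda=1$ | $\lambda^{-1}=10$ | $\lambda^{-1}=100$ | $\lambda^{-1}=50000$ | $\lambda=\lambda^*$ | $1/\lambda^*$ |
|---:|---:|---:|---:|---:|---:|---:|
| 1 | 1.0 | 1.8 | 4.0 | 13.0 | 1.0 | 1 |
| 2 | 3.0 | 2.3 | 4.1 | 13.0 | 2.2 | 5 |
| 5 | 9.0 | 3.9 | 4.4 | 13.0 | 3.7 | 22 |
| 10 | 19.0 | 6.6 | 4.9 | 13.0 | 4.8 | 57 |
| 25 | 49.0 | 14.5 | 6.5 | 13.0 | 6.3 | 182 |

The deterioration under very strong skewness is due to the bias term $u^2$. Since $E(z_n)$ is known in advance, one can report $x_n-E(z_n)$ in place of $x_n$. This estimate has MSE equal to $\operatorname{var}(z_n)$. By (3.5), its limiting constant decreases to the lower bound (3.7) as $\lambda\to0$.

For power-law tails, skewing helps even when the problem is symmetric.

**Proposition 4.3.** *Under the conditions of Theorem 3.3, the ratio of the MSE with skewness $\lambda$ to the MSE with skewness 1 converges to $(\omega B_1/B_\lambda)^{1-2/\alpha}$. This limit tends to 0 both as $\lambda\to0$ and as $\lambda\to\infty$. If $p=1/2$ and $\ell_+=\ell_-$, it is less than 1 for every $\lambda\ne1$.*

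*Proof.* The limit follows from (3.6). By (3.2), $\omega\to0$ as $\lambda\to0$, and $\omega/\lambda\to0$ as $\lambda\to\infty$. In the symmetric case $B_\lambda/B_1=(1+\lambda)/2$, and

$$(1+\lambda)/2-\omega=(1-\lambda)\{\Phi(u)-1/2\}>0\qquad(\lambda\ne1).\qquad∎$$

## 5. Conclusions and further remarks

Minimizing the next squared error ignores the future cost of leaving some runs far from the target. This omission is asymptotically harmless when $k=1$ and costs the factor $2k-1$ when $1<k<\infty$. An asymmetric loss places most of the error distribution on the lightly penalized side. Noise near the target then costs less relative to the distant runs, and those runs are brought in sooner. This is why the wrong loss function can give the smaller MSE.

Our results concern fixed $p$ and $\lambda$ as $n\to\infty$. A normal prior has $k=1$, so they do not account for the gains from skewing seen in small samples with normal starting values. A limit in which $p\to1$ together with $n$ remains to be studied for the exact procedure. The bound in Theorem 3.4 is specific to a single recursion (2.1) evaluated along all sample sizes. It does not cover steps that adapt to the data, or a schedule designed for one known final sample size.

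## Appendix

The letter $K$ denotes a positive constant that may change from line to line, and $\asymp$ means that a ratio is bounded away from 0 and $\infty$. We write $E(X;A)=E(X1_A)$. Except in the proof of Theorem 3.4, the procedure is the exact one. Put

$$t_n=\sum_{j<n}a_j,\qquad c_n=a_n(b_n-p),\qquad \varepsilon_n=y_n-M(z_n),$$

and let $r_n=E\{L(z_n)\}$, $\omega_n=E\{w(z_n)\}$ and $\tau_n^2=\operatorname{var}(z_n)$. Then $|z_{n+1}-z_n|\le a_n$ and

$$z_{n+1}=z_n+c_n-a_ng(z_n)-a_n\varepsilon_n.\tag{A.1}$$

We will use the truncated loss

$$\chi_\delta(z)=\int_0^z2\psi(x)\min\{1,(2-|x|/\delta)_+\}\,dx .$$

It equals $L$ on $[-\delta,\delta]$, its derivative vanishes outside $[-2\delta,2\delta]$, and $0\le z\chi_\delta'(z)\le2\chi_\delta(z)\le2L(z)$.

Let $H(x)=P(z_1>x)$. Under (T), $x^{-1}\log H(x)\to-\rho_+$, so $E(e^{sz_1})<\infty$ for $0<s<\rho_+$. If $\rho_+<\infty$, then $H(\log x)$ is regularly varying. The convergence in (T) is then locally uniform in $y\in\mathbb R$. If also $\rho_+>0$, then $H(x+y)/H(x)\le Ke^{-\rho_+y/2}$ for $y\ge0$ and large $x$ (Bingham, Goldie and Teugels, 1987, Theorems 1.2.1 and 1.5.6).

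**Lemma A1.** *Under (A), the following statements hold.*

1. *$\sum a_n^2<\infty$, $t_n\to\infty$, $b_n\to p$, $C_n\sim pq\,\omega_na_n$ and $a_n\asymp E\min(z_n^2,|z_n|)$.*
2. *If $\chi$ has a Lipschitz derivative and equals $L$ near 0, then*
$$E\{\chi(z_{n+1})\}-E\{\chi(z_n)\}=a_n[C_n-E\{\chi'(z_n)g(z_n)\}+o(a_n)].\tag{A.2}$$
3. *For every $\eta>0$ there is a $K$ such that $a_j\le Ke^{(\beta+\eta)(t_n-t_j)}a_n$ for all $j\le n$.*

*Proof.* Let $\bar\lambda=\max(1,\lambda)$, so that $L(z+y)\le L(z)+2\psi(z)y+\bar\lambda y^2$. Comparing the optimal coefficients with $(C_n/\bar\lambda,p)$ gives $r_{n+1}\le r_n-C_n^2/\bar\lambda$. Hence $\sum C_n^2<\infty$. Since $\psi(z)g(z)\asymp\min(z^2,|z|)$, it follows that $z_n\to^p0$ and $E\{M(z_n)\}\to p$. By (3.1), $a_n\asymp C_n\asymp E\min(z_n^2,|z_n|)$. In particular, for $0<\delta\le1$,

$$E(z_n^2;|z_n|\le1)\le Ka_n,\qquad E(|z_n|;|z_n|>\delta)\le Ka_n/\delta .\tag{A.3}$$

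For $\chi$ as in part 2, Taylor's formula gives

$$E\{\chi(z_{n+1})\}-E\{\chi(z_n)\}=c_nE\{\chi'(z_n)\}-a_nE\{\chi'(z_n)g(z_n)\}+E(\Delta_n),\tag{A.4}$$

where $|\Delta_n|\le Ka_n^2$. By Proposition 3.1 and (A.3),

$$E\{\chi'(z_n)\}=E\{\chi'(z_n)-2\psi(z_n)\}=O(a_n).$$

First take $\chi$ equal to $L$ on $[-1,1]$ and extended by its tangent lines. Then $E\{\chi(z_n)\}\asymp a_n$, and (A.4) is $O(a_n^2)$. Thus $\log E\{\chi(z_n)\}$ has increments $O(a_n)$, and

$$a_j\le Ke^{K|t_n-t_j|}a_n\quad\text{for all }j,n.\tag{A.5}$$

Since $a_n\to0$, this forces $t_n\to\infty$.

Next we show that $P(|z_n|\le a_n)\to0$. Represent $y_j$ as $1\{U_j\le M(z_j)\}$, where the $U_j$ are independent uniform variables, independent of $\Theta$. Fix $m$. With probability tending to 1,

$$z_n=z_{n-m}-\sum_{j=n-m}^{n-1}a_j[1\{U_j\le p\}-b_j].$$

The sum is independent of $z_{n-m}$. By (A.5), for large $n$ its ratios $a_j/a_n$ lie between two positive constants that do not depend on $m$. The Berry-Esseen inequality gives $\limsup_nP(|z_n|\le a_n)\le Km^{-1/2}$, which proves the claim.

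On $\{|z_n|>a_n\}$ neither step changes the sign of $z_n$. Therefore (3.1) yields $p\omega_nd_n\sim C_n\sim q\omega_ne_n$, and part 1 follows. In particular $c_n=o(a_n)$. With probability tending to 1, $\Delta_n=w(z_n)a_n^2(y_n-b_n)^2$. Hence $E(\Delta_n)\sim pq\,\omega_na_n^2\sim a_nC_n$, and (A.4) gives part 2.

For part 3, choose $\delta$ so that $g(z)/z\le\beta+\eta/2$ for $0<|z|\le2\delta$. Put $V_n=E\{\chi_\delta(z_n)\}$, which is $O(a_n)$. We have

$$E\{\chi_\delta'(z_n)g(z_n)\}\le2(\beta+\eta/2)V_n,\qquad E\{\chi_\delta'(z_n)g(z_n)\}\le2C_n.\tag{A.6}$$

The first bound and (A.2) give $V_{n+1}\ge(1-Ka_n)V_n+a_n^2/K$ for large $n$. Iterating over the indices $j$ with $0\le t_n-t_j\le1$ and using (A.5), we obtain $V_n\asymp a_n$. The average of the two bounds in (A.6) now gives

$$V_{n+1}\ge[1-\{\beta+\eta/2+o(1)\}a_n]V_n .$$

Part 3 follows by iteration. ∎

The next lemma describes the runs that are still far from the target. Let $D_n=\sum_{j<n}d_j$, so that $D_n\sim qt_n$. For $x>0$ define

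$$I(x)=\int_x^\infty\frac{q-g(z)}{g(z)}\,dz,\qquad J(x)=x-I(x).$$

The integral is finite because $q-g=1-M$ and $M$ has a finite mean. Note that $J'=q/g>0$.

**Lemma A2.** *Assume (A) and fix $\delta\in(0,1]$. The following statements hold uniformly in $x\ge\delta$.*

1. *There is a random variable $W\ge0$, not depending on $n$ or $x$, with $E(e^{sW}\mid z_1)$ bounded for every $s>0$, such that*
$$P(z_n>x)\le P(z_1+W>D_n+x)+o(a_n)e^{-x}.$$
2. *If (T) holds with $\rho_+<\infty$, then*
$$P(z_n>x)=\{1+o(1)\}H\{D_n+J(x)\}+o(a_n)e^{-x}.$$

*The reflected statements hold for $-z_n$, with $D_n$ replaced by $\sum_{j<n}e_j\sim pt_n$.*

*Proof.* Fix $\epsilon\in(0,1)$ and choose $\eta\in(0,1)$ with $\eta I(\delta/8)\le\epsilon/4$. Take $N$ so large that $a_j\le\delta/8$ and $|c_j|\le\eta a_jg(\delta/4)/2$ for $j\ge N$. Let

$$A_n=\{z_j>\delta/4\text{ for all }N\le j\le n\}.$$

We first treat the complement of $A_n$. Choose $s\ge1$ with $sg(\delta/4)>4\beta$. Put $f(z)=(z-\delta/2)_+^3e^{sz}$ and $Q_n=E\{f(z_n);A_n^c\}$. This is finite because $z_n\le\delta/4+t_n$ on $A_n^c$. Since $f(z_{n+1})=0$ on $A_n\setminus A_{n+1}$, we have $Q_{n+1}=E\{f(z_{n+1});A_n^c\}$.

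Now $f'\ge sf$, and $c_n-a_ng(z)\le-a_ng(\delta/4)/2$ wherever $f'(z)>0$. Also $|f''(z+y)|\le K[f(z)+1\{z>\delta/4\}]$ for $|y|\le\delta/8$. Taylor's formula and (A.3) give

$$Q_{n+1}\le(1-2\beta a_n)Q_n+Ka_n^3$$

for large $n$. By Lemma A1(3), $Q_n=o(a_n)$. Markov's inequality then gives

$$P(z_n>x,A_n^c)=o(a_n)e^{-x}.\tag{A.7}$$

To treat $A_n$, put $J_\pm(z)=z-(1\pm\eta)I(z)$. Their first two derivatives are bounded on $[\delta/8,\infty)$, uniformly in $\eta$. Since $d_j=qa_j-c_j$,

$$J_\pm'(z)\{c_j-a_jg(z)\}=-d_j+\{q-g(z)\}\left\{\frac{(1\pm\eta)c_j}{g(z)}\mp\eta a_j\right\}.$$

For $z>\delta/4$ and $j\ge N$, the last factor is nonpositive for $J_+$ and nonnegative for $J_-$. Define

$$W_0=\max_\pm\sup_{n\ge N}\Big|\sum_{j=N}^na_jJ_\pm'(z_j)1_{A_j}\varepsilon_j\Big|,$$

where a summand is zero outside $A_j$. The maximal Azuma-Hoeffding inequality gives

$$P(W_0>y\mid\mathcal F_N)\le4e^{-y^2/\nu_N},\qquad \nu_N=K\sum_{j\ge N}a_j^2 .\tag{A.8}$$

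Sum the Taylor expansions of $J_+$ and of $J_-$ along (A.1). If $N$ is large, the remainders total at most $\epsilon/2$. Since $|J_\pm-J|\le\epsilon/4$ on $[\delta/8,\infty)$, we obtain

$$|J(z_n)+D_n-J(z_N)-D_N|\le\epsilon+W_0\quad\text{on }A_{n-1},\qquad n>N.\tag{A.9}$$

Put $Y=z_N+D_N=z_1+\sum_{j<N}a_j(1-y_j)$ and $\xi=D_n+J(x)$. Then $z_1\le Y\le z_1+t_N$. By (A.9), the event $A_n\cap\{z_n>x\}$ implies $Y+\epsilon+W_0>\xi$. Together with (A.7), this proves part 1 with $W=W_0+t_N+1+I(\delta)$.

For part 2, note that $P(Y\ne z_1\mid z_1)\to0$ as $z_1\to\infty$. Hence $P(Y>y)\sim H(y)$. The ratio $P(Y>y-1)/P(Y>y)$ is thus bounded on $\mathbb R$, so $P(Y>y-v)/P(Y>y)\le K^{v+1}$ for $v\ge0$. By (A.8),

$$P(Y+\epsilon+W_0>\xi)\le P(Y>\xi-2\epsilon)+4\sum_{i\ge1}e^{-i^2\epsilon^2/\nu_N}P\{Y>\xi-(i+2)\epsilon\}.$$

Here $\xi\to\infty$ uniformly in $x\ge\delta$. By dominated convergence, the right side divided by $H(\xi)$ tends to

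$$e^{2\rho_+\epsilon}+4\sum_{i\ge1}e^{\rho_+(i+2)\epsilon-i^2\epsilon^2/\nu_N}.$$

Conversely, suppose that $Y>\xi+3\epsilon$ and $W_0\le\epsilon$. For large $n$, this implies $z_N>\delta$ and $I(z_N)\le\epsilon$. If $N<j\le n$ and $A_{j-1}$ holds, then (A.9) gives $J(z_j)\ge Y-3\epsilon-D_j>J(x)$, so $z_j>x$. By induction $z_n>x$. Therefore

$$P(z_n>x)\ge(1-4e^{-\epsilon^2/\nu_N})\{e^{-3\rho_+\epsilon}+o(1)\}H(\xi).$$

The constants in the upper and lower bounds are arbitrarily close to 1 if we choose $\epsilon$ small and then $N$ large. This proves part 2. ∎

We say that a positive sequence $f_n$ has *rate* $\mu\ge0$ if, for each $T$, we have $e^{-\mu(t_n-t_j)}f_j/f_n\to1$ uniformly over $0\le t_n-t_j\le T$. In that case $t_n^{-1}\log f_n\to-\mu$. The sum of two such sequences has the smaller of the two rates. The next lemma needs only $a_n>0$, $a_n\to0$ and $t_n\to\infty$.

**Lemma A3.** *Let $f_n$ have rate $\mu$ and let $\gamma>0$. Suppose that $X_n>0$ and*

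$$X_{n+1}=[1-\{\gamma+o(1)\}a_n]X_n+\{1+o(1)\}a_nf_n .$$

*Then $f_n/X_n\to(\gamma-\mu)_+$.*

*Proof.* Iterate the recursion from a large fixed index and divide by $f_n$. All terms are positive. Those with $t_n-t_j\le T$ form a Riemann sum that converges to $\int_0^Te^{-(\gamma-\mu)t}dt$. This settles the case $\mu\ge\gamma$.

If $\mu<\gamma$, take $0<\eta<(\gamma-\mu)/2$. Repeated use of the definition of the rate gives $f_j/f_n\le Ke^{(\mu+\eta)(t_n-t_j)}$ for $j\le n$. The remaining terms are therefore at most $Ke^{-(\gamma-\mu-2\eta)T}+o(1)$. Let $T\to\infty$. ∎

**Proof of Theorem 3.1.** Lemma A1 gives $b_n\to p$. By Lemma A2(1),

$$E(z_n-1)_+^2\le E(z_1+W-D_n)_+^2+o(a_n)\to0 .$$

Together with the reflected bound and $z_n\to^p0$, this proves $E(z_n^2)\to0$.

By (A.3), the variables $z_n/a_n^{1/2}$ are uniformly integrable, and

$$E|\beta z_n-g(z_n)|=o(a_n^{1/2}).\tag{A.10}$$

Choose $N$ so that $\beta a_j<1/2$ for $j\ge N$, and let $\Pi_{jn}=\prod_{i=j+1}^{n-1}(1-\beta a_i)$. From (A.1),

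$$z_n=\Pi_{N-1,n}z_N+\sum_{j=N}^{n-1}\Pi_{jn}[c_j+a_j\{\beta z_j-g(z_j)\}-a_j\varepsilon_j].\tag{A.11}$$

Since $\sum a_j^2<\infty$, we have $\Pi_{jn}\asymp e^{-\beta(t_n-t_j)}$. Lemma A1(3) with $\eta=\beta/2$ gives

$$\Pi_{jn}(a_j/a_n)^{1/2}\le Ke^{-\beta(t_n-t_j)/4}.\tag{A.12}$$

Put $s_n^2=pq\sum_{j=N}^{n-1}\Pi_{jn}^2a_j^2$. By (A.5) and (A.12), $s_n^2\asymp a_n$. By (A.10) and (A.12), the initial term and the nonlinear terms in (A.11) are $o(s_n)$ in $L^1$.

The martingale differences $\Pi_{jn}a_j\varepsilon_j/s_n$ tend to zero uniformly, by (A.12). The sum of their conditional variances tends to 1 in $L^1$, because $M(z_j)\{1-M(z_j)\}\to pq$ in $L^1$. These two properties imply the central limit theorem (Hall and Heyde, 1980, Corollary 3.1). Hence $z_n/s_n-m_n\to^dN(0,1)$ for some constants $m_n$.

By uniform integrability, $m_n$ is bounded. Since $E\{\psi(z_n/s_n)\}=0$, each limit point $m$ satisfies $E\{\psi(Z+m)\}=0$. Thus $m_n\to-u$ and $E(z_n)/s_n\to-u$. It also follows that $\omega_n\to\omega$, so

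$$C_n\sim pq\,\omega a_n.\qquad∎\tag{A.13}$$

**Proof of Theorem 3.2.** Let $h(z)=z\{\beta z-g(z)\}$. We first show that

$$E\{h(z_n);\pm z_n>0\}=f_n^\pm+o(a_n),\tag{A.14}$$

where $f_n^\pm=0$ if $\mu_\pm>\beta$, and otherwise $f_n^\pm$ is a positive sequence of rate $\mu_\pm$.

It suffices to treat the plus sign. Since $h(z)=o(z^2)$ at 0, (A.3) shows that $(0,\delta]$ contributes an arbitrarily small multiple of $a_n$ when $\delta$ is small. The rest is

$$h(\delta)P(z_n>\delta)+\int_\delta^\infty h'(x)P(z_n>x)\,dx,\tag{A.15}$$

where $|h'(x)|\le Kx$.

If $\mu_+>\beta$, choose $s$ with $\beta/q<s<\rho_+$. Lemma A2(1) gives $P(z_n>x)\le Ke^{-sD_n-sx}+o(a_n)e^{-x}$. Lemma A1(3) with $j=1$ gives $e^{-sD_n}=o(a_n)$. Thus (A.15) is $o(a_n)$.

If $0<\mu_+\le\beta$, let $\nu$ be the measure on $(0,\infty)$ with $\nu(x,\infty)=e^{-\rho_+J(x)}$. Its density is $\mu_+e^{-\rho_+J(x)}/g(x)$. Lemma A2(2) at $x=1$ and (A.3) show that $H(D_n)=O(a_n)$. By the same lemma and dominated convergence, (A.15) equals $H(D_n)\int_\delta^\infty h\,d\nu+o(a_n)$.

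As $x\downarrow0$ we have $e^{-\rho_+J(x)}=x^{-\mu_+/\beta+o(1)}$. Hence $A=\int_0^\infty xe^{-\rho_+J(x)}dx$ is finite and positive. Moreover,

$$\int x^2\,d\nu=2A,\qquad \int xg(x)\,d\nu=\mu_+A .$$

Letting $\delta\downarrow0$ gives (A.14) with $f_n^+=(2\beta-\mu_+)A\,H(D_n)$. This sequence has rate $\mu_+$ because $d_n\sim qa_n$.

Put $f_n=f_n^++\lambda f_n^-$. Since $\psi g=\beta L-wh$, equation (A.14) and equation (A.2) with $\chi=L$ give

$$C_n=\beta r_n-f_n+o(a_n),\qquad r_{n+1}=r_n-a_n\{C_n+o(a_n)\}.\tag{A.16}$$

Note that $a_n=O(r_n)$. Either $f_n\equiv0$ and $k=1$, or $f_n$ has rate $\beta/k$. Using Lemma A3 in the second case, we get in both cases

$$f_n/r_n\to\beta(1-1/k),\qquad C_n\sim\beta r_n/k.\tag{A.17}$$

By (A.13), (A.16) and (A.17), $r_{n+1}^{-1}-r_n^{-1}\to\beta^2/(k^2pq\,\omega)$. This proves the third limit in (3.4), and then the first.

Consequently $a_n$ has rate $\beta/k$. Since $s_{n+1}^2=(1-\beta a_n)^2s_n^2+pq\,a_n^2$, Lemma A3 gives

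$$s_n^2\sim\frac{pq\,a_n}{2\beta-\beta/k}\sim\frac{\sigma_k^2}{n}.$$

Theorem 3.1 now gives the second limit in (3.4).

Finally, every procedure (2.1) satisfies

$$\tau_{n+1}^2=\tau_n^2-2a_n\operatorname{cov}\{z_n,g(z_n)\}+a_n^2\operatorname{var}(y_n).\tag{A.18}$$

By (A.10) and (A.14), the covariance equals $\beta\tau_n^2-f_n^+-f_n^-+o(a_n)$. If $k=1$ or $\mu_+<\mu_-$, then (A.17) and a comparison of rates give $f_n^-=o(a_n)$ and $f_n^+=(k-1)C_n+o(a_n)$. Therefore

$$\tau_{n+1}^2=(1-2\beta a_n)\tau_n^2+pq\{1+2(k-1)\omega+o(1)\}a_n^2 .$$

Lemma A3 gives the first limit in (3.5). The second follows because $n\{E(z_n)\}^2\to u^2\sigma_k^2$. ∎

**Proof of Theorem 3.3.** Condition (T) holds with zero rates. By Lemma A2(2), uniformly in $x\ge\delta$,

$$P(z_n>x)=\{1+o(1)\}\ell_+(qt_n+x)^{-\alpha}+o(a_n)e^{-x}.\tag{A.19}$$

The same holds for $-z_n$, with $\ell_-$ and $p$ in place of $\ell_+$ and $q$. Integrating and using (A.3), we find that $f_n=B_\lambda t_n^{1-\alpha}/(\alpha-1)$ is $O(a_n)$, and that

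$$qE(z_n;z_n>1)+\lambda pE(-z_n;z_n<-1)=f_n+o(a_n).$$

It follows from (A.19) that $P(|z_n|>\delta)=o(a_n)$ for every $\delta>0$. By (A.3), any locally bounded function that is $o(z^2)$ at 0 and $o(|z|)$ at infinity therefore has expectation $o(a_n)$ at $z_n$. With $V_n=E\{\chi_1(z_n)\}$, this gives

$$C_n=\beta V_n+f_n+o(a_n),\qquad E\{\chi_1'(z_n)g(z_n)\}=2\beta V_n+o(a_n).$$

Thus $a_n=O(V_n+f_n)$, and (A.2) becomes $V_{n+1}-V_n=a_n\{f_n-\beta V_n+o(V_n+f_n)\}$. Since $f_n$ has rate 0, Lemma A3 gives $\beta V_n\sim f_n$. Hence $C_n\sim2f_n$, and by (A.13),

$$t_{n+1}^\alpha-t_n^\alpha\sim\alpha t_n^{\alpha-1}a_n\to\frac{2\alpha B_\lambda}{(\alpha-1)pq\,\omega}.$$

Integrating (A.19) and its reflection against $2x\,dx$, and using (A.3) on $[-1,1]$, gives

$$E(z_n^2)\sim\frac{2B_1t_n^{2-\alpha}}{(\alpha-1)(\alpha-2)}.$$

The last two displays imply (3.6). ∎

**Proof of Theorem 3.4.** Suppose that $v_n=E(z_n)\to0$ and that (3.7) fails. Then $n\tau_n^2\le Spq/\beta^2$ for large $n$, with $0<S<k_0^2/(2k_0-1)$. Here $k_0=1$ if $k=1$, and otherwise $k_0$ is a suitable number in $(1,k)$. Choose $\beta'>\beta$ so that $S'=S(\beta'/\beta)^2$ is still below $k_0^2/(2k_0-1)$.

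Let $\tilde z_n=z_n-v_n$ and $\pi_n=E(y_n)$. Then $\pi_n\to p$ and $\tilde z_{n+1}=\tilde z_n-a_n(y_n-\pi_n)$. Since $\tau_n\to0$, this implies $a_n\to0$. Let $\chi$ be $\chi_\delta$ with $\lambda=1$, and put $V_n=E\{\chi(\tilde z_n)\}\le\tau_n^2$. Taylor's formula gives

$$V_{n+1}-V_n=-a_nE[\chi'(\tilde z_n)\{M(z_n)-\pi_n\}]+\{pq+o(1)\}a_n^2 .$$

Because $E(\tilde z_n)=0$, we have $|E\{\chi'(\tilde z_n)\}|\le2\tau_n^2/\delta$. Replacing $\pi_n$ by $M(v_n)$ therefore costs $o(|a_n|/n)=o(a_n^2+n^{-2})$. For small $\delta$ and large $n$, the continuity of $M'$ gives

$$0\le\chi'(z)\{M(v_n+z)-M(v_n)\}\le2\beta'\chi(z)\quad\text{for all }z.$$

Put $\kappa_n=\beta'na_n$. Combining these bounds, we obtain

$$\frac{\beta'^2}{pq}\{nV_{n+1}-(n-1)V_n\}\ge\frac{\{1+o(1)\}\kappa_n^2-S'(2\kappa_n-1)_+-o(1)}{n}.$$

The left side has bounded partial sums. Write $\langle X\rangle_n=(\log n)^{-1}\sum_{j<n}X_j/j$. Since $S'(2\kappa-1)_+\le\kappa^2/2+2S'^2$, summation shows first that $\langle\kappa^2\rangle_n$ is bounded, and then that

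$$\limsup_n\,\langle\kappa^2-S'(2\kappa-1)_+\rangle_n\le0 .\tag{A.20}$$

Suppose that $k=1$. Then $S'<1$, and $(2\kappa-1)_+\le\kappa^2$, so (A.20) gives $\langle\kappa^2\rangle_n\to0$. Hence $\sum_{j<n}|a_j|=o(\log n)$. Since $M$ is Lipschitz, (A.18) gives $\tau_{n+1}^2\ge(1-K|a_n|)\tau_n^2$. Each $\tau_n$ is positive because $z_n$ has no atoms. Thus $\tau_n^2\ge n^{-o(1)}$, a contradiction.

Suppose that $k>1$. By reflection, assume that $k=\beta/\mu_+$. Fix $\epsilon>0$ and choose $B\ge1$ with $1-M(B+v_j)\le\epsilon$ for all $j$. By Markov's inequality, given $z_1$, the event

$$\sum_{j<n}|a_j|(1-y_j)1\{\tilde z_j\ge B\}\le2\epsilon\sum_{j<n}|a_j|$$

has probability at least $1/2$. Also

$$\tilde z_{j+1}-\tilde z_j\ge-(a_j)_+(1-\pi_j)-|a_j|(1-y_j).$$

On this event, induction shows that $\tilde z_j\ge B$ for all $j\le n$, provided that

$$\tilde z_1>\Lambda_n:=B+\sum_{j<n}\{(a_j)_+(1-\pi_j)+2\epsilon|a_j|\}.$$

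Hence $\tau_n^2\ge H(\Lambda_n+v_1)/2$. Since $\tau_n^2=O(1/n)$, it follows that $(\rho_++\epsilon)\Lambda_n\ge\log n-K$. Now $\langle|\kappa|\rangle_n$ is bounded and $\epsilon$ is arbitrary, so

$$\liminf_n\,\langle(\kappa)_+\rangle_n\ge k_0.\tag{A.21}$$

Note that $k_0>S'$. For every real $\kappa$,

$$\kappa^2-S'(2\kappa-1)_+\ge k_0^2-S'(2k_0-1)+2(k_0-S')\{(\kappa)_+-k_0\}.$$

Indeed, for $\kappa\ge1/2$ the difference between the two sides is $(\kappa-k_0)^2$. For $\kappa<1/2$ the right side is at most $k_0-k_0^2\le0$. Averaging and using (A.21), we see that the upper limit in (A.20) is at least $k_0^2-S'(2k_0-1)>0$. This contradiction proves (3.7). It also proves the lower bound for the MSE, since a bounded $nE(z_n^2)$ implies $v_n\to0$.

For the upper bound, let $k<k'<\infty$, $b_n=p$ and $a_n=k'/(\beta n)$. Choose

$$\beta/k'<\mu<\beta/k,\qquad \mu/q<s_+<\rho_+,\qquad \mu/p<s_-<\rho_- .$$

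By prescribing its logarithmic derivative, construct a $C^2$ function $\chi$, positive away from 0, such that $\chi(z)=z^4$ near 0, $\chi(z)$ is proportional to $e^{s_\pm|z|}$ near $\pm\infty$, and $\chi'g\ge\mu\chi$ everywhere. Then $Q_n=E\{\chi(z_n)\}$ is finite and $z^4\le K\chi(z)$.

For $|y|\le a_n$ we have $|\chi''(z+y)|\le K\{\chi(z)+z^2+a_n^2\}$. Also $z^2\le a_n^{-1/2}z^4+a_n^{1/2}$. Taylor's formula gives

$$Q_{n+1}\le[1-\{\mu+o(1)\}a_n]Q_n+Ka_n^{5/2}.$$

Since $\mu k'/\beta>1$, we obtain $Q_n=o(1/n)$.

For every $\epsilon>0$ there is a $K$ with $|h(z)|\le\epsilon z^2+K\chi(z)$. Therefore $E\{h(z_n)\}=o\{E(z_n^2)+a_n\}$, and

$$E(z_{n+1}^2)=[1-\{2\beta+o(1)\}a_n]E(z_n^2)+\{pq+o(1)\}a_n^2 .$$

By Lemma A3, $nE(z_n^2)\to\sigma_{k'}^2$. Letting $k'\downarrow k$ completes the proof. ∎
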